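\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\def\bop{\noindent\textbf{Proof. }}
\def\eop{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Coupled FBSDEs with a non degenerate diffusion depending on $Z$:
solvability and optimal control when the algebraic equation has several roots}
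\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We consider a controlled forward-backward stochastic differential equation (FBSDE) whose coefficients are bounded continuous functions of $(t,x,y,z,u)$. The diffusion matrix $\sigma$ is square and uniformly non degenerate, the terminal function is uniformly continuous, and the action space is compact. When $\sigma$ depends on $z$, it is customary to require that the algebraic equation $z=p\,\sigma(t,x,y,z,u)$ have a unique root. We make no assumption on this equation. For scalar $Y$, we prove that the FBSDE has a weak solution on every horizon, and that the initial values of $Y$ reached by strict controls form a compact interval. An optimal strict control therefore exists without convexity, although its trajectory may be forced to leave the graph of the value function. For vector $Y$, the uncontrolled equation has a weak solution if the sets of roots are totally disconnected. This condition cannot be dropped: we give an example with two backward components, smooth in $(x,y,z)$ and continuous in time, which has no solution on any filtered space.

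\medskip
\noindent\textbf{Keywords:} Forward-backward stochastic differential equations, weak solution, optimal control, strict control, Hamilton-Jacobi-Bellman equation, topological degree.

\section*{Introduction}

The existence of optimal controls for FBSDEs was established for decoupled systems in \cite{BGM,BLRT}, and for coupled systems with an uncontrolled diffusion in \cite{Bag,BKMM}. In these works a relaxed optimum is constructed first, and a Filippov convexity condition turns it into a strict one. Bahlali, Kebiri, Mezerdi and Mtiraoui \cite{BKMM} treat a bounded, non degenerate, Lipschitz coefficient $\sigma(x,y)$. They close by asking for an optimal control when $\sigma$ depends on both $z$ and $u$.

Behind this question lies an older one, which concerns the FBSDE without control. If $Y_s=v(s,X_s)$, It\^o's formula gives $Z=Dv\,\sigma(s,X,Y,Z)$. This is an algebraic equation for $Z$, and the four step scheme \cite{MPY} starts by assuming that it has a unique, regular root. The global results of \cite{Del,DG,MZ} avoid it, since there $\sigma$ does not depend on $z$. In \cite{PW,WY,LW,HJX,MWZZ} the dependence on $z$ is restricted by monotonicity, smallness or sign conditions. The martingale problem of \cite[Remark 2.4]{MZZ} presupposes a solution map for the algebraic equation, and the weak formulation of \cite{WZ} takes the integrand with respect to $X$ as its unknown, which amounts to prescribing a branch of roots.

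Our purpose is to decide what happens when nothing is assumed on the algebraic equation. Let $T>0$, $t\in[0,T)$, $x\in\R^d$, and let $\U$ be a compact metric space. The system is
\begin{equation}\label{fbsde}
\left\{
\begin{array}{l}
dX_s=b(s,X_s,Y_s,Z_s,u_s)\,ds+\sigma(s,X_s,Y_s,Z_s,u_s)\,dW_s,\\
dY_s=-f(s,X_s,Y_s,Z_s,u_s)\,ds+Z_s\,dW_s+dM_s,\\
X_t=x,\qquad Y_T=\Phi(X_T),
\end{array}\right.
\end{equation}
with $X,W$ in $\R^d$, $Y$ in $\R^m$ and $Z$ in $\R^{m\times d}$. Gradients are row vectors, and $\sigma^*$ is the transpose of $\sigma$.

\begin{definition}
An admissible system consists of a filtered probability space with the usual conditions, a Brownian motion $W$ of this filtration, a progressively measurable $\U$-valued process $u$ (a strict control), and adapted processes $X,Y,Z,M$ satisfying \eqref{fbsde}. We require that $Z$ be predictable, that $\E[\sup_s|Y_s|^2+\int_t^T|Z_s|^2ds]<\infty$, and that $M$ be a square integrable c\`adl\`ag martingale, orthogonal to $W$, with $M_t=0$.
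\end{definition}

As in \cite{BKMM}, the probability space may vary, and for $m=1$ the cost to be minimized is $Y_t$. One control may admit several solutions, so the minimum is taken over all admissible systems. When there is no control and $M=0$, an admissible system is a weak solution in the usual sense.

Three difficulties arise. First, roots exist by Brouwer's theorem, but in general no continuous branch of roots does. The limit of regularized equations may then slide between two branches and solve none of them. We prevent this by changing branch only along hypersurfaces which are too rough to be followed by a solution. Second, the Hamiltonian is only lower semicontinuous, and the value function may fail to satisfy the Hamilton-Jacobi-Bellman equation at every point. We let the optimal trajectory leave the graph of the value function and join an exact solution later. Third, the feedback diffusion matrix is merely measurable. This is the obstacle pointed out in \cite{BKMM}: uniqueness in law may fail \cite{Nad}, and no Sobolev regularity is available for It\^o's formula. We use a blow-up argument instead.

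Several ingredients have a history. Treating $(Z,u)$ as the control of a forward system goes back to \cite{MY}, and is used in \cite{ST,BLRT,BKMM}. Intervals of initial values appear in \cite{MZZ,MZ}. Essential components of fixed point sets are due to Kinoshita \cite{Kin}. Selections of stable roots were applied to implicit ordinary differential equations, with zero-dimensional sets of roots, by Ricceri \cite{Ric} and by Bielawski and G\'orniewicz \cite{BG}. Our rough hypersurfaces play the role of the transversal cones in Bressan's selections \cite{Br}.

Section 1 states the results and Section 2 proves them. Two technical lemmas and the counterexample are in the appendix.

\medskip\noindent\textbf{Assumption (A).}
\begin{itemize}
\item\textbf{(A1)} The functions $b,\sigma,f$ are continuous, $|b|\le K$ and $|f|\le K$.
\item\textbf{(A2)} The function $\Phi$ is uniformly continuous.
\item\textbf{(A3)} The matrix $\sigma$ is $d\times d$, and $\lambda I\le\sigma\sigma^*\le\Lambda I$ for some $0<\lambda\le\Lambda$.
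\end{itemize}
This is implied by the assumptions of \cite{BKMM}. We extend the coefficients to all real times by freezing them outside $[0,T]$.

\medskip\noindent\textit{The algebraic equation and the Hamilton-Jacobi-Bellman equation}

For $\xi=(s,x,y,p)$ with $p\in\R^{m\times d}$, put
\[
\Gamma(\xi,u)=\{z:\ z=p\,\sigma(s,x,y,z,u)\}.
\]
This set is compact and nonempty, and its elements satisfy $|z|\le\sqrt\Lambda\,|p|$. For $m=1$ and a symmetric matrix $A$, let
\[
G(\xi,A,z,u)=\big(\tfrac12\tr(\sigma\sigma^*A)+p\,b+f\big)(s,x,y,z,u),
\]
and let $H(\xi,A)$ be the minimum of $G(\xi,A,z,u)$ over $u\in\U$ and $z\in\Gamma(\xi,u)$. Writing $\xi_v=(s,x,v(s,x),Dv(s,x))$, the equation is
\begin{equation}\label{hjb}
\partial_sv+H(\xi_v,D^2v)=0,\qquad v(T,\cdot)=\Phi .
\end{equation}
In the viscosity sense, inequalities ``$\le0$'' (supersolutions) are tested from below, and inequalities ``$\ge0$'' from above.

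\section{The main results}

\begin{theorem}\label{main}
Assume \textbf{(A)} and $m=1$. There are uniformly continuous functions $V\le V^+$ on $[0,T]\times\R^d$ such that the following holds for every $(t,x)$.
\begin{enumerate}
\item[(i)] For each $u_0\in\U$ there is an admissible system with $u\equiv u_0$, $M=0$ and $Y_s=w(s,X_s)$, where $w$ is continuous and does not depend on $(t,x)$.
\item[(ii)] Every admissible system satisfies $V(t,x)\le Y_t\le V^+(t,x)$ a.s. Conversely, every point of $[V(t,x),V^+(t,x)]$ is the value $Y_t$ of an admissible system with $M=0$. In particular an optimal strict control exists, and $V$ is the value function.
\item[(iii)] If $y$ is outside this interval, then $\E|Y_T-\Phi(X_T)|^2$ is bounded away from zero over all systems which start from $(x,y)$ and are admissible except for the terminal condition.
\item[(iv)] $V$ is the smallest continuous viscosity supersolution $v$ of \eqref{hjb} with $v-\Phi$ bounded.
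\end{enumerate}
\end{theorem}

Assertion (ii) answers the question of \cite{BKMM} in the bounded non degenerate setting of that paper, and removes its convexity hypothesis. Assertion (i) is a Peano theorem for fully coupled FBSDEs. By (ii) and (iii), approximate solvability in the spirit of \cite{MY} is the same as exact weak solvability, for each initial value. The optimal control that we construct follows a Borel feedback $\hat u(s,X_s)$ up to a stopping time and is constant afterwards.

The next theorem shows that the dimension of $Y$ is decisive.

\begin{theorem}\label{systems}
Consider \eqref{fbsde} without control.
\begin{enumerate}
\item[(i)] Let $m,d\ge1$. Assume \textbf{(A)}, and that every set $\Gamma(\xi)$ is totally disconnected. Then for every $(t,x)$ there is a solution with $M=0$ and $Y_s=w(s,X_s)$, where $w$ is continuous.
\item[(ii)] Let $d=1$, $m=2$, $T>0$, $b=0$, $\Phi(x)=(x,0)$ and $f=(-\sin^2z_1,-\cos z_1)$. There is a continuous $\sigma$ with values in $[3,7]$, whose derivatives of all orders in $(x,y,z)$ are bounded, such that no admissible system exists for any $t<T$ and any $x$.
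\end{enumerate}
\end{theorem}

The condition in (i) holds when the sets of roots are finite or countable. It holds, for instance, when $d=1$ and $\sigma$ is real analytic in $z$: the roots are then the points $z=pr$, where $r$ solves the scalar analytic equation $r=\sigma(s,x,y,pr)$.

\section{Proof}

Unless otherwise stated, $m=1$.

\subsection{Preliminaries}

Let $\cK$ be the compact convex set of triples $\kappa=(a,\beta,\varphi)$ with $a$ symmetric, $\lambda I\le a\le\Lambda I$, $\beta\in\R^d$, $|\beta|\le K$ and $\varphi\in[-K,K]$. Put
\[
L^\kappa v=\partial_sv+\tfrac12\tr(aD^2v)+Dv\,\beta+\varphi .
\]
Let $\cS=\cS(\Phi)$ be the set of continuous $v$ on $[-1,T]\times\R^d$ such that $v-\Phi$ is bounded, $v(T,\cdot)=\Phi$, and
\begin{equation}\label{pucci}
\min_{\kappa\in\cK}L^\kappa v\le0\le\max_{\kappa\in\cK}L^\kappa v
\end{equation}
in the viscosity sense for $-1<s<T$. We use the following known facts.

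\medskip\noindent\textbf{(F1)} \cite{KS,Wa,CKS} Solutions of \eqref{pucci} in $(0,1)\times B_1$ that are bounded by $1$ are equi-H\"older on compact subsets of $[0,1)\times B_1$. When $K=0$, nonnegative solutions obey Harnack's inequality. Hence a nonnegative solution that vanishes at $(0,0)$ vanishes identically.

Take smooth $\Phi_\eps$, with bounded derivatives of positive order, such that $|\Phi_\eps-\Phi|\le\eps$. The barriers $\Phi_\eps\pm(\eps+C_\eps(T-s))$ and (F1) show that the elements of $\cS$ share a bound on $|v-\Phi|$ and a modulus of continuity $\varpi$. So $\cS$ is compact for locally uniform convergence.

\medskip\noindent\textbf{(F2)} \cite{Wa,CKS} At almost every point, $v\in\cS$ has an expansion
\[
v(s+r,x+h)=v+r\,\partial_sv+Dv\,h+\tfrac12h^*D^2v\,h+o(|r|+|h|^2).
\]
Derivatives of $v$ are understood in this sense. Viscosity inequalities hold pointwise wherever the expansion exists. Functions which are Lipschitz in $s$ and semiconcave in $x$ also have such expansions a.e.\ \cite[Appendix 2]{Kr2}.

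\medskip\noindent\textbf{(F3)} (The $W^{2,\eps}$ estimate \cite{Wa}.) In each compact subset of $(-1,T)\times\R^d$, the inequality
\[
|v(s,x+h)-v(s,x)-Dv(s,x)h|\le\mu|h|^2\qquad\text{for all }|h|\le1
\]
holds outside a set whose measure tends to $0$ as $\mu\to\infty$, uniformly in $v\in\cS$. (The first order term in \eqref{pucci} is absorbed by passing to $e^{\pm cv}$.)

\medskip\noindent\textbf{(F4)} Let $F(\xi,A)$ be globally Lipschitz, concave and uniformly elliptic in $A$, with $F(s,x,0,0,0)$ bounded. Then $\partial_sv+F(\xi_v,D^2v)=0$ obeys the comparison principle for bounded viscosity sub- and supersolutions, and has a bounded solution for bounded uniformly continuous terminal data \cite{CIL}. This solution is $C^{1,2}$ for $s<T$, by the interior $C^{1,\alpha}$ and $C^{2,\alpha}$ estimates \cite{Wa,CKS,Kr2}.

\medskip
Fix $(t,x)$. A \emph{$\cK$-process} is a process $X_s=x+\int_t^s\beta_r\,dr+N_s$, where $N$ is a continuous martingale with $d\langle N\rangle=a\,ds$, $\lambda I\le a\le\Lambda I$ and $|\beta|\le K$. Let $\|g\|_*$ be the supremum of $\E\int_t^T|g(s,X_s)|ds$ over all $\cK$-processes.

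\medskip\noindent\textbf{(F5)} Krylov's estimate \cite[Chapter 2]{Kr1} gives $\|g\|_*\le C_R\|g\|_{L^{d+1}}$ for $g$ supported in $[t,T]\times B_R$. Consequently:
\begin{itemize}
\item if uniformly bounded $g_n$ tend to $0$ locally in measure, then $\|g_n\|_*\to0$;
\item if $\cK$-processes $X^n$ converge a.s.\ uniformly to a $\cK$-process $X$, then $g(s,X^n_s)\to g(s,X_s)$ in $ds\otimes\PP$ measure, for every Borel $g$ with values in a separable metric space (use Lusin's theorem).
\end{itemize}

\begin{definition}
A function $v\in\cS$ is a superfield if there is a Borel map $(z^v,u^v)$ on $[0,T]\times\R^d$ such that, almost everywhere,
\[
z^v\in\Gamma(\xi_v,u^v),\qquad\partial_sv+G(\xi_v,D^2v,z^v,u^v)\le0 .
\]
It is a field if equality holds. We write $\kappa^v=(\sigma\sigma^*,b,f)(s,x,v,z^v,u^v)$, so that the inequality reads $L^{\kappa^v}v\le0$.
\end{definition}

It suffices to find a suitable pair $(z,u)$ at almost every point. Indeed, such pairs form a Borel set with compact sections, which admits a Borel selection.

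\subsection{The approximating Hamilton-Jacobi-Bellman equations}

Let $\cG_0=\{(\xi,z,u):z\in\Gamma(\xi,u)\}$. Let $\cG$ be a closed subset of $\cG_0$ whose sections $\cG(\xi)$ are all nonempty. For $\xi'=(s',x',y',p')$, evaluate the coefficients at $(s',x',y',z,u)$ and set
\[
H_k(\xi,A)=\inf_{(\xi',z,u)\in\cG}\Big\{\tfrac12\tr(\sigma\sigma^*A)+p\,b+f+k|\xi-\xi'|\Big\}.
\]

\begin{lemma}\label{approx}
The equation $\partial_sv_k+H_k(\xi_{v_k},D^2v_k)=0$ has a solution $v_k\in\cS$ which is $C^{1,2}$ for $s<T$. Any limit point $v$ of $(v_k)$ satisfies, in the viscosity sense and hence almost everywhere,
\begin{equation}\label{minmax}
\partial_sv+\min_{(z,u)\in\cG(\xi_v)}G(\xi_v,D^2v,z,u)\ \le\ 0\ \le\ \partial_sv+\max_{(z,u)\in\cG(\xi_v)}G(\xi_v,D^2v,z,u).
\end{equation}
\end{lemma}

\bop The function $H_k$ is globally Lipschitz, and concave and uniformly elliptic in $A$. It lies between the minimum and the maximum of $\frac12\tr(aA)+p\beta+\varphi$ over $\cK$; for the upper bound, take $\xi'=\xi$. So (F4), applied to the unknown $v_k-\Phi_1$, gives $v_k\in\cS$.

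Let $(\xi_k,A_k)\to(\xi,A)$. Near-minimizers $(\xi_k',z_k,u_k)$ for $H_k(\xi_k,A_k)$ satisfy $k|\xi_k-\xi_k'|\le C$. Thus $(z_k,u_k)$ is relatively compact, with limit points in $\cG(\xi)$, and $\liminf H_k(\xi_k,A_k)\ge\min_{\cG(\xi)}G$. The choice $\xi'=\xi_k$ gives $\limsup H_k(\xi_k,A_k)\le\max_{\cG(\xi)}G$ in the same way. The stability of viscosity solutions yields \eqref{minmax}. \eop

Take $\cG=\cG_0$, and let $V$ be a limit point of the corresponding $v_k$. By \eqref{minmax}, $V$ is a supersolution of \eqref{hjb} and a superfield.

\begin{lemma}\label{lower}
Let $v_k$ correspond to $\cG_0$. Every system which is admissible, except possibly for the terminal condition, satisfies
\[
Y_t\ge v_k(t,x)-C_k\,\E\big[|Y_T-\Phi(X_T)|^2\,\big|\,\cF_t\big]^{1/2}.
\]
In particular $Y_t\ge V(t,x)$ for every admissible system.
\end{lemma}

\bop Put $\delta=Y-v_k(s,X)$ and $\zeta=Z-Dv_k\,\sigma$, and let $\kappa_s=(\sigma\sigma^*,b,f)$ along the system. On $[t,T)$,
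\[
d\delta=-L^{\kappa_s}v_k\,ds+\zeta\,dW+dM .
\]
With $\xi'=(s,X,Y,Z\sigma^{-1})$, the triple $(\xi',Z,u)$ belongs to $\cG_0$. Using it in the definition of $H_k$, we get
\[
-L^{\kappa_s}v_k\le k|\delta|+k\lambda^{-1/2}|\zeta|=c\,\delta+\zeta\vartheta
\]
for bounded predictable processes $c$ and $\vartheta$. Let $\Q$ be the measure under which $W+\int\vartheta\,ds$ is a Brownian motion. Its density has all moments. Since $M$ is orthogonal to $W$, the process $e^{-\int c}\delta$ is a local $\Q$-supermartingale on $[t,T)$, dominated by a $\Q$-integrable variable. Hence $\delta_t\ge-C_k\E[\delta_{T-}^2|\cF_t]^{1/2}$. Finally, $\delta_{T-}=\E[Y_T-\Phi(X_T)|\cF_{T-}]$. \eop

\subsection{The choice of roots}

The two lemmas of this subsection hold for every $m$. Fix a continuous function $\rho:\R\to\R$ which is nowhere approximately differentiable \cite{Jar}. It cannot agree with a Lipschitz function on a set of positive measure.

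Let $E$ be the set of $\xi=(s,x,y,p)$ for which the following numbers are all irrational: $s$, the coordinates of $x$, and the coordinates of $y$ and $p$, each increased by $\rho(x_1)$. A measure preserving homeomorphism maps $E$ onto a power of the irrationals. So $E$ is dense, has full measure, and has a countable base of relatively clopen sets.

\begin{lemma}\label{rough}
If $v^i\in\cS(\Phi^i)$ for $1\le i\le m$, then $\xi_v\in E$ almost everywhere.
\end{lemma}

\bop By (F2), almost every point belongs, for some integer $\mu$, to the set $D_\mu$ where $|Dv|\le\mu$ and
\[
|v(s,x+h)-v(s,x)-Dv(s,x)h|\le\mu|h|^2\qquad\text{for }|h|\le1/\mu .
\]
Comparing these expansions at two nearby points shows that $v$ and $Dv$ are locally Lipschitz in $x$ on each time slice of $D_\mu$. Fix $(s,x_2,\dots,x_d)$, and let $g$ be a coordinate of $v$ or $Dv$. On this line $g$ agrees on $D_\mu$, locally, with a Lipschitz function of $x_1$. For each rational $q$, the equality $g+\rho(x_1)=q$ therefore holds only on a null subset of the trace of $D_\mu$. Fubini's theorem concludes the proof. \eop

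\begin{lemma}\label{select}
Fix $u_0\in\U$. There are nonempty compact connected sets $C(\xi)\subset\Gamma(\xi,u_0)$, $\xi\in E$, such that $C$ is upper semicontinuous on $E$.
\end{lemma}

\bop Put $F(\xi,z)=z-p\,\sigma(s,x,y,z,u_0)$. We construct successively finer partitions $\mathcal P_k$ of $E$ into countably many relatively clopen sets. To each $P\in\mathcal P_k$ we attach a bounded connected open set $O_P$, contained in the one attached to the parent of $P$. For all $\xi\in P$ we require that $F(\xi,\cdot)$ have no zero on $\partial O_P$, that $\deg(F(\xi,\cdot),O_P,0)\ne0$, and, if $k\ge1$, that $|F(\xi,\cdot)|<2^{1-k}$ on $\overline{O_P}$.

For $k=0$, take a partition into bounded clopen sets, and large balls $O_P$. The degree is $1$, because $|F(\xi,z)-z|\le\sqrt\Lambda|p|$.

Let $P\in\mathcal P_{k-1}$ and $\xi_0\in P$. The zeros of $F(\xi_0,\cdot)$ in $O_P$ form a compact set. It is covered by finitely many components of $\{z\in O_P:|F(\xi_0,z)|<2^{-k}\}$, and no zero lies on their boundaries. By additivity of the degree, one component $O$ has nonzero degree. The three requirements hold for $O$ and for all $\xi$ in a clopen neighbourhood of $\xi_0$ in $P$. Cover $P$ by countably many such neighbourhoods, and remove from each one the preceding ones. This defines $\mathcal P_k$.

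Let $P_k(\xi)\in\mathcal P_k$ contain $\xi$, and set $C(\xi)=\bigcap_k\overline{O_{P_k(\xi)}}$. This is a decreasing intersection of nonempty compact connected sets, and $F(\xi,\cdot)$ vanishes on it. An open set containing $C(\xi)$ contains some $\overline{O_{P_k(\xi)}}$. It then contains $C(\xi')$ for all $\xi'$ in the neighbourhood $P_k(\xi)$. \eop

\begin{proposition}\label{field}
Let $m=1$. For every $u_0\in\U$ there is a field $w$ with $u^w\equiv u_0$.
\end{proposition}

\bop Let $\cG$ be the closure of $\{(\xi,z,u_0):\xi\in E,\ z\in C(\xi)\}$. Its sections are nonempty, since $E$ is dense and the roots are locally bounded. By upper semicontinuity, $\cG(\xi)=C(\xi)\times\{u_0\}$ for $\xi\in E$.

Let $w$ be given by Lemma \ref{approx}. By Lemma \ref{rough}, at almost every point the minimum and the maximum in \eqref{minmax} are taken over the connected set $C(\xi_w)$. The intermediate value theorem gives a root $z\in C(\xi_w)$ with $\partial_sw+G(\xi_w,D^2w,z,u_0)=0$. \eop

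\subsection{Passing to the limit}

The next two lemmas replace It\^o's formula. They are proved in the appendix.

\begin{lemma}\label{smooth}
Let $v\in\cS$, and let $\kappa$ be a Borel $\cK$-valued function with $L^\kappa v\le0$ a.e.\ on $[0,T]\times\R^d$. There are smooth functions $v_n$, with bounded derivatives of positive order, and Lipschitz $\cK$-valued functions $\kappa_n$, such that on $[0,T]\times\R^d$
\[
v-\tfrac2n\le v_n\le v-\tfrac1n,\qquad(\kappa_n,Dv_n)\to(\kappa,Dv)\ \text{locally in measure},\qquad\|(L^{\kappa_n}v_n)^+\|_*\to0 .
\]
\end{lemma}

Applied to $-v$, the lemma gives the symmetric statement when $L^\kappa v\ge0$, with $v_n$ above $v$.

\begin{lemma}\label{contact}
Let $v\in\cS$, and let $X$ be a $\cK$-process with martingale part $N$. Let
\[
dY=-\varphi\,ds+p\,dN+dM,
\]
where $|\varphi|\le K$, $\int_t^T|p|^2ds<\infty$ a.s., and $M$ is a continuous local martingale orthogonal to $N$. If $\tau$ is a stopping time and $Y_s\ge v(s,X_s)$ on $[\tau,T]$, then
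\[
\int_\tau^T1_{\{Y_s=v(s,X_s)\}}\,d\langle M\rangle_s=0\quad\text{a.s.}
\]
\end{lemma}

\begin{proposition}\label{realize}
Let $v$ be a superfield and $w$ a field, with $v\le w$ on $[0,T]\times\R^d$. For every $y\in[v(t,x),w(t,x)]$ there is an admissible system with $M=0$ and $Y_t=y$, and a stopping time $\tau$, such that:
\begin{itemize}
\item before $\tau$, $u_s=u^v(s,X_s)$ and $Y_s\ge v(s,X_s)$;
\item after $\tau$, $u_s=u^w(s,X_s)$ and $Y_s=w(s,X_s)$.
\end{itemize}
If $y=w(t,x)$, then $\tau=t$.
\end{proposition}

\bop \emph{Step 1: the approximating systems.} As functions of $(s,x,y)$, define
\[
\hat z=\frac{z^v}{1+(y-v)^+|z^v|},\qquad
\hat\kappa=(\sigma\sigma^*,b,f)(s,x,y\vee v,\hat z,u^v),\qquad
\hat p=\hat z\,\sigma^{-1}(s,x,y\vee v,\hat z,u^v).
\]
They are Borel, and continuous in $y$. For almost every $(s,x)$ we have $(\hat\kappa,\hat p)=(\kappa^v,Dv)$ on $\{y\le v\}$. On $\{y>v\}$ we have $|\hat p|\le\lambda^{-1/2}/(y-v)$.

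By truncation and mollification we find bounded Lipschitz pairs $(\tilde\kappa_n,\tilde p_n)$, with $\tilde\kappa_n\in\cK$, such that for each $R$
\begin{equation}\label{conv}
\sup_{|y|\le R}|(\tilde\kappa_n,\tilde p_n)-(\hat\kappa,\hat p)|\to0\quad\text{locally in measure in }(s,x).
\end{equation}
Since $v$ is uniformly continuous, for each $\eta>0$ we also have $|\tilde p_n|\le C/\eta$ on $\{y\ge v+\eta\}$ when $n$ is large.

Let $(v_n,\kappa_n)$ be given by Lemma \ref{smooth} for $(v,\kappa^v)$. Interpolate linearly in $y$ between $(\kappa_n,Dv_n)$, used for $y\le v_n$, and $(\tilde\kappa_n,\tilde p_n)$, used for $y\ge v_n+1/n$. The interpolation takes place in $\{y\le v\}$, so the resulting pair still satisfies \eqref{conv}. Call it $((a^n,\beta^n,\varphi^n),p^n)$, and put $e^n=(L^{\kappa_n}v_n)^+$. With a Brownian motion $B$, solve the Lipschitz system
\begin{equation}\label{sys}
dX^n=\beta^n ds+dN^n,\qquad dN^n=(a^n)^{1/2}dB,\qquad dY^n=(e^n-\varphi^n)\,ds+p^n\,dN^n,
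\end{equation}
starting from $(x,y)$. On $\{Y^n\le v_n\}$, the process $Y^n-v_n(s,X^n)$ has no martingale part, and its drift $e^n-L^{\kappa_n}v_n$ is nonnegative. Hence $Y^n\ge v_n(s,X^n)$. We use this system until
\[
\tau_n=\inf\{s:Y^n_s\ge w(s,X^n_s)\}\wedge T .
\]

After $\tau_n$ we change the coefficients. Since $L^{\kappa^w}w=0$, Lemma \ref{smooth} gives lower and upper approximations $(w_n^\ell,\kappa_n^\ell)$ and $(w_n^h,\kappa_n^h)$ of $(w,\kappa^w)$. In \eqref{sys}, use for $(\kappa^n,p^n,e^n)$ the triple
\[
\big(\kappa_n^\ell,Dw_n^\ell,(L^{\kappa_n^\ell}w_n^\ell)^+\big)\ \text{ for }y\le w_n^\ell,\qquad
\big(\kappa_n^h,Dw_n^h,-(L^{\kappa_n^h}w_n^h)^-\big)\ \text{ for }y\ge w_n^h,
\]
and interpolate linearly in between. The coefficients are Lipschitz because $w_n^h-w_n^\ell\ge2/n$. The preceding argument keeps $Y^n$ between $w_n^\ell$ and $w_n^h$.

Since $v(T,\cdot)=w(T,\cdot)$, we obtain in all cases
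\begin{equation}\label{squeeze}
v-\tfrac2n\le Y^n\le w+\tfrac2n\ \text{ on }[t,T],\qquad|Y^n-w|\le\tfrac2n\ \text{ on }[\tau_n,T],\qquad\E\int_t^T|e^n|\,ds\to0,
\end{equation}
where $v$ and $w$ are evaluated at $(s,X^n_s)$.

\emph{Step 2: tightness.} The processes $X^n$ and $N^n$ are tight in the uniform topology. After $\tau_n$, $Y^n$ is uniformly close to $w(s,X^n)$. To treat the times before $\tau_n$, fix $\eta>0$ and put
\[
J^{n,\eta}=\int1_{\{s<\tau_n,\ Y^n>v+\eta\}}(p^n\,dN^n-\varphi^n ds).
\]
For large $n$ the integrands are uniformly bounded, so this sequence is tight. Split an interval $[s,s']\subset[t,\tau_n]$ at the first and last times, if any, at which $Y^n\le v+\eta$. This gives
\[
|Y^n_{s'}-Y^n_s|\le2\operatorname*{osc}_{[s,s']}J^{n,\eta}+\operatorname*{osc}_{[s,s']}v(\cdot,X^n)+\int_t^T|e^n|\,dr+\eta+\tfrac2n .
\]
As $\eta$ is arbitrary, $(Y^n)$ is tight. So is the sequence of local martingales $I^n=\int p^n dN^n$.

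\emph{Step 3: identification of the limit.} Along a subsequence, $(X^n,Y^n,N^n,I^n,(\cdot-\tau_n)^+)$ converges in law to some $(X,Y,N,I,(\cdot-\tau)^+)$. Use the usual augmentation of the filtration generated by the limit. Then $\tau$ is a stopping time, $N$ and $I$ are continuous local martingales, and the brackets converge jointly with the processes \cite[Sections VI.6 and IX.1]{JS}. By Skorokhod's representation we may assume almost sure convergence. Since $\cK$ is closed and convex, $X$ is a $\cK$-process.

By \eqref{conv}, Lemma \ref{smooth} and (F5), $(\kappa^n_s,p^n_s)$ converges in $ds\otimes\PP$ measure, and a.e.\ along a subsequence, to
\[
((a_s,\beta_s,\varphi_s),p_s)=
\begin{cases}(\hat\kappa,\hat p)(s,X_s,Y_s),&s\le\tau,\\(\kappa^w,Dw)(s,X_s),&s>\tau .\end{cases}
\]
Here (F5) is applied to $(\hat\kappa,\hat p)$ as a Borel function of $(s,x)$ with values in the continuous functions of $y$. It follows that
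\[
dX=\beta\,ds+dN,\qquad d\langle N\rangle=a\,ds,\qquad dY=-\varphi\,ds+dI .
\]
Almost surely, $\int|p^n|^2ds\le\langle I^n\rangle_T/\lambda$ is bounded in $n$. So $\int|p|^2ds<\infty$ and $p^n\to p$ in $L^1(ds)$, whence $d\langle I,N\rangle=p\,a\,ds$. Therefore $M=I-\int p\,dN$ is orthogonal to $N$.

\emph{Step 4: $M$ vanishes.} On a compact interval contained in $\{s<\tau:Y_s>v(s,X_s)\}$, the $p^n$ are eventually bounded. There $d\langle I\rangle=p\,a\,p^*ds$, so $d\langle M\rangle=0$. By \eqref{squeeze}, $Y\ge v(s,X)$ on $[t,T]$ and $Y=w(s,X)$ on $[\tau,T]$. Apply Lemma \ref{contact} to $v$ from time $t$, and to $w$ from time $\tau$. It shows that $d\langle M\rangle$ does not charge the remaining times. Thus $M=0$.

Set $(Z,u)=(\hat z,u^v)$ up to $\tau$ and $(Z,u)=(z^w,u^w)$ afterwards, and put $\sigma_s=\sigma(s,X_s,Y_s,Z_s,u_s)$. Then $a=\sigma\sigma^*$ and $Z=p\,\sigma$ for almost every $s$, since $X$ spends no time in null sets. By L\'evy's theorem $W=\int\sigma^{-1}dN$ is a Brownian motion, and \eqref{fbsde} holds. The process $Y-\Phi(X)$ is bounded, so $\sup|Y|$ and $\sup|\int Z\,dW|$ are square integrable. The system is admissible. \eop

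\noindent\textbf{Proof of Theorem \ref{main}.} Let $w$ be the field of Proposition \ref{field}. Proposition \ref{realize}, with $v=w$, gives (i). Lemma \ref{lower}, applied to these solutions, gives $V\le w$. Proposition \ref{realize}, now with $v=V$, shows that every point of $[V(t,x),w(t,x)]$ is attained.

Change the signs of $Y$, $Z$ and $M$. The new system satisfies \textbf{(A)} and has $-w$ as a field. Let $-V^+$ be its function $V$. Then $Y_t\le V^+(t,x)$ for every admissible system, and every point of $[w(t,x),V^+(t,x)]$ is attained. This proves (ii).

If $y<V(t,x)$, then $y<v_k(t,x)$ for some $k$, and Lemma \ref{lower} gives (iii). The case $y>V^+(t,x)$ is symmetric.

Finally, $H_k\le H$ when $\cG=\cG_0$. So a supersolution of \eqref{hjb} as in (iv) dominates every $v_k$, by the comparison principle in (F4). It therefore dominates $V$. \eop

\noindent\textbf{Proof of Theorem \ref{systems}(i).} The sets $C(\xi)$ of Lemma \ref{select} are now single points $\zeta(\xi)$, and $\zeta$ is continuous on $E$. Put $\kappa(\xi)=(\sigma\sigma^*,b,f)(s,x,y,\zeta(\xi))$. It is defined almost everywhere, and we let $\kappa_n$ be its mollification at scale $1/n$. Then
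\begin{equation}\label{cc}
\kappa_n(\xi_n)\to\kappa(\xi)\quad\text{whenever }\xi_n\to\xi\in E .
\end{equation}

Let $\mathcal C$ be the set of $\R^m$-valued functions whose components obey the bound and the modulus $\varpi$ common to the classes $\cS(\Phi^i)$. It is convex, and compact for locally uniform convergence. Let $R_n$ denote mollification at scale $1/n$ in $x$ and at scale $\delta_n$ in $s$, where $n\varpi(\delta_n)\to0$; functions are frozen outside $[-1,T]$.

For $g\in\mathcal C$, the coefficients $(a,\beta,\varphi)=\kappa_n(\xi_{R_ng})$ are bounded and Lipschitz. The linear problems
\[
L^{(a,\beta,\varphi^i)}v^i=0,\qquad v^i(T,\cdot)=\Phi^i,
\]
have unique classical solutions $v^i\in\cS(\Phi^i)$. The map $g\mapsto v$ is continuous, by compactness and uniqueness. By Schauder's theorem it has a fixed point $w_n$. Along a subsequence $w_n\to w$, with $w^i\in\cS(\Phi^i)$.

At a point where the inequality in (F3) holds for both $w_n$ and $w$, we have, for $|h|\le1$,
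\[
|(Dw_n-Dw)h|\le C\mu|h|^2+2\sup_{B_1(x)}|w_n-w|(s,\cdot),\qquad
|DR_nw_n-Dw_n|\le C\mu/n+Cn\varpi(\delta_n).
\]
So $Dw_n$ and $DR_nw_n$ both tend to $Dw$ locally in measure. By Lemma \ref{rough} and \eqref{cc}, $\kappa_n(\xi_{R_nw_n})\to\kappa(\xi_w)$ locally in measure.

Let $X^n$ be the diffusion with the coefficients $\kappa_n(\xi_{R_nw_n})$, and let $Y^n=w_n(s,X^n)$. These processes are tight, and $dY^n=-\varphi^nds+Dw_n\,dN^n$. Step 3 of the proof of Proposition \ref{realize} gives a limit satisfying
\[
Y=w(s,X),\qquad dY=-\varphi\,ds+Dw\,dN+dM,
\]
with characteristics $\kappa(\xi_w(s,X_s))$ and with $M$ orthogonal to $N$. Lemma \ref{contact}, applied to each component, gives $M=0$. We conclude as in Step 4, with $Z_s=\zeta(\xi_w(s,X_s))$. \eop

\begin{remark}\rm
$(i)$ \emph{The optimal trajectory may have to leave the graph of $V$.} Take $d=m=1$, no control, $b=0$ and $\Phi(x)=x$. Let $\chi:\R\to(1,4)$ be smooth, with $0<\chi'\le1$ and $\chi(z)=z$ on $[2,3]$. With $\alpha=y-x$, put
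\[
f=5-2\chi(z),\qquad\sigma=\chi(z)-\tfrac1{20}(\chi(z)-2)\big((\chi(z)-3)^2+\tanh^2\alpha\big).
\]
The function $F=z-\sigma$ vanishes exactly when $z=2$ or $(\alpha,z)=(0,3)$. So $w=x+T-s$ is a field and $v=x$ is a superfield, and $Y_t=x$ is attained.

For any solution, $\alpha=Y-X$ is bounded and satisfies $d\alpha=-f\,ds+F\,dW+dM$. On $\{\alpha\le-\eps\}$ we have $-f\le C_\eps|F|$. After a Girsanov transformation, $(\alpha+\eps)^-$ is therefore a submartingale, and it vanishes at $T$. Hence $\alpha\ge0$ and $V=x$. But $\alpha\equiv0$ would require $F=f=0$, which never happens. Thus no solution satisfies $Y_s=V(s,X_s)$ for all $s$. Also, $\partial_sV+H=-1$ everywhere.

$(ii)$ \emph{Weak solutions cannot be replaced by strong ones, even for smooth data.} Barlow \cite{Bar} constructed a continuous $\varsigma$, with values in a compact subinterval of $(0,\infty)$, for which $dX=\varsigma(X)dW$ has no strong solution. Let $\chi$ be a smooth truncation with $0\le\chi'\le1$, bounded between positive constants and equal to the identity on that interval. Let $F_\pm\ge0$ be small smooth functions with bounded derivatives, positive exactly on $\{\pm(z-\varsigma(x))>0\}$. Take $\sigma=\chi(z)-F_++F_-$, $b=f=0$ and $\Phi(x)=x$. Every solution has $Y=X$. So $Z=\sigma(X,Z)$, which means $Z=\varsigma(X)$.

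$(iii)$ The coefficient in Theorem \ref{systems}(ii) satisfies the usual Lipschitz condition in $(x,y,z)$, but it is only continuous in time. We do not know whether there is a counterexample which is smooth in time as well.
\end{remark}

\section{Appendix}

\subsection*{Appendix A: Smoothing of supersolutions}

\textbf{Proof of Lemma \ref{smooth}.} Consider the inf-convolution
\[
v^\eps(s,x)=\inf_{(s',x')\in[-1,T]\times\R^d}\Big\{v(s',x')+\frac{|s-s'|}\eps+\frac{|x-x'|^2}{2\eps}\Big\}.
\]
Since $v$ is uniformly continuous, the minimizers lie within some distance $\eta_\eps\to0$ of $(s,x)$, and $v^\eps\to v$ uniformly. The function $v^\eps$ is Lipschitz, and $D^2v^\eps\le I/\eps$ in the sense of distributions. The inequality $\min_{\cK}L^{\kappa'}v\le0$ is invariant under translations. So $v^\eps$ satisfies it for $-1+\eta_\eps<s<T-\eta_\eps$, in the viscosity sense and, by (F2), almost everywhere.

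We claim that, locally in measure,
\begin{equation}\label{jets}
\partial_sv^\eps\to\partial_sv,\qquad Dv^\eps\to Dv,\qquad(D^2v^\eps-D^2v)^+\to0 .
\end{equation}
Up to a null set, the domain is an increasing union of compact sets $\mathsf F$ with two properties. The derivatives of $v$ exist and are continuous on $\mathsf F$. Moreover, for some $\mu$,
\[
|v(s',x')-v(s,x)-Dv(s,x)(x'-x)|\le\mu(|s'-s|+|x'-x|^2)
\]
for all $(s,x)\in\mathsf F$ and all $(s',x')$.

Let $2\eps\mu<1$, $(s,x)\in\mathsf F$ and $h=\eps Dv(s,x)^*$. The last inequality shows that $(s,x)$ is a minimizer for $v^\eps(s,x+h)$. Hence $v^\eps(\cdot,\cdot+h)\le v+|h|^2/(2\eps)$, with equality at $(s,x)$. If $v^\eps$ has an expansion at $(s,x+h)$, its first derivatives there are those of $v$ at $(s,x)$, and its Hessian is at most $D^2v(s,x)$.

On each time slice of $\mathsf F$, $Dv$ is $C\mu$-Lipschitz. So the image $\mathsf F_\eps$ of $\mathsf F$ under $(s,x)\mapsto(s,x+h)$ has measure at least $(1-C\mu\eps)^d|\mathsf F|$. It also lies in an $O(\eps)$ neighbourhood of the compact set $\mathsf F$. Hence $|\mathsf F\setminus\mathsf F_\eps|\to0$. The uniform continuity of the derivatives on $\mathsf F$ now gives \eqref{jets}.

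Replace $v^\eps(s,x)$ by $v^\eps(s-2\eta_\eps,x)$. This preserves \eqref{jets} on $[0,T]\times\R^d$, because translations are continuous for convergence in measure. The supersolution inequality now holds in a neighbourhood of $[0,T]\times\R^d$.

By \eqref{jets}, $(L^\kappa v^\eps)^+\to0$ locally in measure. Let $\kappa^\eps=\kappa$ where $L^\kappa v^\eps\le1$. Elsewhere let $\kappa^\eps$ be a Borel minimizer of $\kappa'\mapsto L^{\kappa'}v^\eps$. Then $\kappa^\eps\to\kappa$ locally in measure. The functions $e^\eps=(L^{\kappa^\eps}v^\eps)^+$ are bounded by $1$ and tend to $0$ locally in measure, so $\|e^\eps\|_*\to0$.

Fix $\eps$, extend $\kappa^\eps$ by a constant, and mollify $v^\eps$ and $\kappa^\eps$ at scale $\delta$. The mollifications of $\kappa^\eps$, $\partial_sv^\eps$ and $Dv^\eps$ converge almost everywhere. The pointwise Hessian of $v^\eps$ is locally integrable, and the singular part of its distributional Hessian is nonpositive. Therefore
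\[
\limsup_{\delta\to0}L^{\kappa^{\eps,\delta}}v^{\eps,\delta}\le e^\eps\ \text{ a.e.},\qquad L^{\kappa^{\eps,\delta}}v^{\eps,\delta}\le C_\eps .
\]
By (F5), $\limsup_\delta\|(L^{\kappa^{\eps,\delta}}v^{\eps,\delta})^+\|_*\le\|e^\eps\|_*$. Choose $\eps_n$, then $\delta_n$, small enough, and put $v_n=v^{\eps_n,\delta_n}-3/(2n)$ and $\kappa_n=\kappa^{\eps_n,\delta_n}$. \eop

\subsection*{Appendix B: No orthogonal noise on the contact set}

\textbf{Proof of Lemma \ref{contact}.} \emph{Step 1: a typical time.} Put $\Delta_s(h)=\langle M\rangle_{s+h}-\langle M\rangle_s$. Let $q_s=\lim_{h\downarrow0}h^{-1}\int_s^{s+h}p$ when the limit exists, and $q_s=0$ otherwise. For almost every path and $d\langle M\rangle$-almost every $s$,
\begin{equation}\label{typical}
\liminf_{h\downarrow0}\frac{\Delta_s(h)}h>0,\qquad\int_s^{s+h}|p_r-q_s|^2dr=o(\Delta_s(h)).
\end{equation}
For the absolutely continuous part of $d\langle M\rangle$, this is Lebesgue's theorem. For the singular part it follows from $\int_s^{s+h}(1+|p|^2)=o(\Delta_s(h))$.

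Suppose that the conclusion fails, and let $\theta_\ell=\inf\{s:\langle M\rangle_s>\ell\}$. By the change of variables $s=\theta_\ell$ and Fubini's theorem, there is $\ell$ for which the following event has positive probability: $\theta_\ell\in[\tau,T)$ is a contact time at which \eqref{typical} holds. This event and $q_{\theta_\ell}$ are $\cF_{\theta_\ell}$-measurable, by right continuity.

Pass to a regular conditional law given $\cF_{\theta_\ell}$, and translate the origin. We may then assume that the contact occurs at time $0$, with $X_0=0$ and $Y_0=v(0,0)=0$, and that \eqref{typical} holds a.s.\ at time $0$ with a deterministic $q$. Subtract $qx$ from $v$ and $qX$ from $Y$. This only enlarges the bound on $\varphi$, both in the equation of $Y$ and in \eqref{pucci}. So we may assume $q=0$.

\emph{Step 2: rescaling.} Put $Q_r=[0,r^2]\times\overline B_r$ and $\omega(r)=r^{3/2}+\sup_{Q_r}|v|$. Define
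\[
v^r(s,x)=\frac{v(r^2s,rx)}{\omega(r)},\qquad X^r_s=\frac{X_{r^2s}}r,\qquad Y^r_s=\frac{Y_{r^2s}}{\omega(r)} .
\]
Then $Y^r=O(r^{1/2})+J^r+M^r$ on $[0,1]$, where $J^r$ and $M^r$ are the rescalings of $\int p\,dN$ and $M$. Let $\theta^r$ be the minimum of $1$ and the exit time of $X^r$ from $B_1$. The variables $1/\theta^r$ are bounded in probability.

Up to $\theta^r$ we have $Y^r\ge v^r(s,X^r)\ge-1$, so $J^r+M^r\ge-2$ for small $r$. By the Dambis-Dubins-Schwarz theorem, $\langle J^r\rangle_{\theta^r}+\langle M^r\rangle_{\theta^r}$ is bounded in probability. With \eqref{typical} this gives
\begin{equation}\label{small}
\sup_{s\le\theta^r}|J^r_s|\to0\quad\text{in probability}.
\end{equation}
By (F1), every sequence $r\to0$ has a subsequence along which $v^r$ converges locally uniformly on $[0,1)\times B_1$. The limit $v^0$ satisfies \eqref{pucci} with $K=0$, and $v^0(0,0)=0$.

\emph{Step 3: $v^0\le0$.} Fix $(s_1,x_1)\in(0,1)\times B_1$ and $0<\eps<1-|x_1|$. Put $D_s=X^r_s-sx_1/s_1$, and let $\theta$ be the minimum of $s_1$ and the first time at which $|D|=\eps$. Then $\theta\le\theta^r$.

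By a Girsanov transformation based on $N$, there is a measure $\Q^r$ under which $D$ has drift $-cD$ up to $\theta$. It\^o's formula gives
\[
\E^{\Q^r}|D_\theta|^4\le\E^{\Q^r}\int_0^\theta(C|D|^2-4c|D|^4)\,ds\le C^2/c .
\]
Fix $c$ so large that $\Q^r(\theta<s_1)\le\eps$ for all small $r$. The densities $d\Q^r/d\PP$ are bounded in $L^2$. By orthogonality, $M^r$ is a local martingale under $\Q^r$.

Let $\theta'$ be the minimum of $\theta$ and the first time at which $|Y^r-M^r|=\eps$. By \eqref{small}, $\Q^r(\theta'<\theta)\to0$. Up to $\theta'$ we have $M^r\ge v^r(s,X^r)-\eps\ge-2$, so the stopped process $M^r$ is a $\Q^r$-supermartingale. Hence
\[
0\ge\E^{\Q^r}M^r_{\theta'}\ge\min_{|x-x_1|\le\eps}v^r(s_1,x)-2\,\Q^r(\theta'<s_1)-\eps .
\]
Letting $r\to0$ and then $\eps\to0$, we get $v^0(s_1,x_1)\le0$.

\emph{Step 4: contradiction.} By (F1), applied to $-v^0$, we have $v^0\equiv0$. This holds for every subsequential limit, so $\sup_{Q_{r/2}}|v|=o(\omega(r))$. The function $g(r)=\omega(r)r^{-3/2}$ therefore satisfies $g(r/2)\le1+g(r)/2$ for small $r$. It is thus bounded along $r=2^{-j}$. Along this sequence,
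\[
\frac{\Delta_0(r^2\theta^r)}{r^2\theta^r}=r\,g(r)^2\,\frac{\langle M^r\rangle_{\theta^r}}{\theta^r}\to0\quad\text{in probability}.
\]
This contradicts \eqref{typical}. \eop

\subsection*{Appendix C: A system without solution}

\textbf{Proof of Theorem \ref{systems}(ii).} \emph{Step 1: the coefficient.} Write $\alpha=y_1-x$ and $\gamma=y_2$. Let $\Theta$ be smooth and nondecreasing, equal to $\pi$ on $(-\infty,-1]$ and to $2\pi$ on $[1,\infty)$. Off the origin put $\theta_0(\alpha,\gamma)=\Theta(\gamma/|\alpha|)$, extended by continuity to $\alpha=0$.

Let $r_n=8^{-n}$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $[-4,-1]$ and supported in $[-5,-3/4]$. For numbers $\ell_n>0$, to be chosen below, set
\[
\theta(s,\alpha,\gamma)=\theta_0+\sum_{n\ge1}\chi_0\Big(\frac\alpha{r_n}\Big)\Big[\Theta\Big(\frac{\gamma-r_n\sin(s/\ell_n)}{r_n^5}\Big)-\theta_0\Big].
\]
The terms have disjoint supports, and the $n$th one vanishes for $|\gamma|\ge5r_n$. So $\theta$ is smooth for $(\alpha,\gamma)\ne0$ and takes values in $[\pi,2\pi]$. Its derivatives of order $j$ in $(\alpha,\gamma)$ are $O(1+|(\alpha,\gamma)|^{-5j})$, whatever the $\ell_n$.

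Let $\eta=\exp(-1/(\alpha^2+\gamma^2))$. Let $\chi:\R\to[3,7]$ be smooth with bounded derivatives, with $0\le\chi'\le1$ and $\chi(z)=z$ on $[\pi,2\pi]$. Define
\[
\sigma=(1-\eta)\chi(z_1)+\eta\,\theta .
\]
This function has the stated regularity. Put $F=z_1-\sigma=(1-\eta)(z_1-\chi(z_1))+\eta(z_1-\theta)$. The two terms cannot have opposite signs, so
\begin{equation}\label{root}
|F|\ge\eta\,|z_1-\theta| .
\end{equation}

Suppose that an admissible system exists, and write $Z=(Z',Z'')$ and $M=(M',M'')$. The processes $\alpha=Y^1-X$ and $\gamma=Y^2$ satisfy
\[
d\alpha=\sin^2Z'\,ds+F\,dW+dM',\qquad d\gamma=\cos Z'\,ds+Z''dW+dM'',\qquad\alpha_T=\gamma_T=0 .
\]
In particular $|\gamma|\le T$ and $-T\le\alpha\le0$.

\emph{Step 2: a barrier.} Fix $n$ and write $r=r_n$. The function
\[
q(\tau,\gamma)=\sin^2\Theta\big((\gamma-r\sin\tau)/r^5\big)
\]
vanishes unless $|\gamma/r-\sin\tau|<r^4$. Its mean $\bar q(\gamma)$ over a period in $\tau$ is therefore at most $\eps:=C_0r^2$, with an absolute constant $C_0$. We consider only those $n$ for which $4\eps T\le r$; the other $\ell_n$ are arbitrary. The function $k(\tau,\gamma)=\int_0^\tau(q-\bar q)\,d\tau'$ is smooth, periodic in $\tau$ and compactly supported in $\gamma$.

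Put $\eta_n=e^{-1/r^2}$. Choose $\delta>0$ so small that
\[
(2T+1)\delta+\frac{(2T+1)^2\delta}{2\eta_n^2}\le\eps,\qquad(T^2+1)\delta\le\frac r4 .
\]
Then choose $\ell_n$ so small that $\ell_n(|k|+|k_\gamma|+|k_{\gamma\gamma}|)\le\delta$. These choices depend only on $n$ and $T$. Define
\[
\psi(s,\gamma)=-2r-2\eps(T-s)+\delta\gamma^2+\ell_n\,k(s/\ell_n,\gamma).
\]
For $|\gamma|\le T$ we have
\[
-3r\le\psi\le-r,\qquad\psi_s\ge\eps+q(s/\ell_n,\gamma),\qquad|\psi_\gamma|\le(2T+1)\delta,\qquad\psi_{\gamma\gamma}\ge\delta .
\]

The process $\Psi=\psi(s,\gamma)-\alpha$ is bounded, and $\Psi_T\le0$. By It\^o's formula and the convexity of $\psi$,
\[
d\Psi=\mathsf D\,ds+\zeta\,dW+d\tilde M+dA,
\]
where $A$ is increasing, $\tilde M$ is a local martingale orthogonal to $W$, and
\[
\zeta=\psi_\gamma Z''-F,\qquad\mathsf D=\psi_s+\psi_\gamma\cos Z'+\tfrac12\psi_{\gamma\gamma}|Z''|^2-\sin^2Z' .
\]
We always have $\mathsf D\ge-1$.

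When $0<\Psi\le r$, we have $\alpha\in[-4r,-r]$. Then $\sin^2\theta=q(s/\ell_n,\gamma)$ and $\eta\ge\eta_n$. By \eqref{root},
\[
\sin^2Z'\le q+\frac{|F|}{\eta_n}\le q+\frac{|\zeta|+|\psi_\gamma||Z''|}{\eta_n}.
\]
Minimizing over $|Z''|$, we obtain
\begin{equation}\label{drift}
\mathsf D\ge\eps-|\psi_\gamma|-\frac{\psi_\gamma^2}{2\delta\eta_n^2}-\frac{|\zeta|}{\eta_n}\ge-\frac{|\zeta|}{\eta_n}\qquad\text{on }\{0<\Psi\le r\}.
\end{equation}

Suppose that $\Psi_{s'}\le0$ a.s.\ at some deterministic time $s'$. Since $\Psi_s+s$ is a submartingale, $\Psi\le r$ on $[(s'-r)\vee t,s']$. Change the measure so that $W$ acquires the drift $\sgn(\zeta)/\eta_n$. By \eqref{drift} and the Meyer-It\^o formula, $\Psi^+$ becomes a bounded submartingale on that interval. It vanishes at $s'$, hence on the whole interval. By backward induction from $T$, we get $\alpha\ge\psi\ge-3r_n$ on $[t,T]$.

\emph{Step 3: conclusion.} Letting $n\to\infty$, we find $\alpha\equiv0$. So $F=0$ and $\sin Z'=0$ almost everywhere. Where $\gamma\ne0$, \eqref{root} gives $Z'=\theta_0(0,\gamma)$, so $\cos Z'=\sgn\gamma$. Thus $\gamma^2$ is a submartingale. It vanishes at $T$, so $\gamma\equiv0$, and therefore $\cos Z'=0$ almost everywhere. This is incompatible with $\sin Z'=0$. \eop

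\end{document}
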